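# Private Federated Learning over a Single Waveform: Gaussian Aggregation at Its Information Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many channel uses private over-the-air federated learning needs. We consider every algorithm that, in each round, averages norm-bounded vectors from $m$ devices, adds Gaussian noise, and certifies $\rho$-concentrated differential privacy by composition over rounds. Given public randomness and error-free feedback, its entire transcript can be reproduced, up to small total variation, with $\tilde O(1+m^2\rho)$ real channel uses. The bound does not involve the model dimension, the number of rounds or the local computation, and $\rho$ grows by a constant factor once $m^2\rho$ exceeds a logarithm. Up to one logarithmic factor, these algorithms are equivalent to $m^2\rho$ one-bit, locally private polls of random devices. If $\rho$ may grow by a polylogarithmic factor, then $\tilde O(1+I)$ channel uses suffice on average, where $I$ is the mutual information between data and transcript under any chosen prior. For inverse-polynomial simulation error, a converse matches this bound up to polylogarithmic factors, for every algorithm and every prior.

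**Index Terms**—Federated learning, over-the-air computing, differential privacy, interactive compression

## 1 Introduction

In over-the-air federated learning (OTA-FL), devices transmit simultaneously and the channel adds their signals. Gaussian noise on the sum protects all devices at once [1]–[3]. The scarce resource is the band: a direct implementation spends one channel use per coordinate per round.

### 1.1 Challenges and Prior Art

Tao et al. [1] showed that private gradient descent can fit into a narrow band. Their algorithm PROBE transmits $p$ of the $d$ coordinates, chosen with common randomness. The order of its utility bound does not depend on $p$, but it runs about $d/p$ times longer. Its total number of channel uses therefore still scales with the dimension.

Other savings are also tied to a particular task. Random projections were used in [4]. Chen et al. [5] showed that $\tilde O(\min\{d,m^2\varepsilon^2\})$ bits per device give the optimal error for one round of mean estimation under secure aggregation. DPZero [6] has a dimension-free analysis under a low effective rank, and [7] treats stochastic convex optimization. Each result needs its own error analysis, since compression changes the law of the updates.

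Preserving that law is the aim of channel simulation [8], [9]. However, its encoder knows the vector to be conveyed, and in OTA-FL nobody knows the sum.

The closest results concern two-party protocols. Barak et al. [10] compress a protocol to its external information, up to a polylogarithmic factor in its length. Braverman and Mao [11] simulate many rounds of a very noisy binary channel with few noiseless bits. Joseph et al. [12] relate two-party communication to local privacy. We borrow blockwise rejection sampling, with a search for the end of each block, from [10].

Those arguments use the fact that the likelihood of a transcript factors over the parties. The likelihood of a noisy sum contains an interaction between every pair of devices. Moreover, our server may observe only further noisy sums, and these must remain private. This leads to the following question:

*What is the least number of channel uses with which a given private aggregation algorithm can be run over the air?*

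### 1.2 Main Contributions

Our results concern the Gaussian aggregation algorithms of Definition 1. They assume public randomness and error-free feedback.

- We give a simulator, REPLAY, that uses $\tilde O(1+m^2\rho)$ channel uses. Its privacy parameter is $O(\rho)$ plus a logarithm divided by $m^2$. It also yields the equivalence with one-bit polls (Theorem 1).
- We give an adaptive simulator, A-REPLAY, that pays only for the signal energy occurring in the run. It loses a polylogarithmic factor in the privacy parameter (Theorem 2).
- We show that, for inverse-polynomial simulation error, the optimal expected number of channel uses is the information cost, up to polylogarithmic factors (Theorems 3 and 4).

The main device is that the pairwise interactions can be measured with one additional sum, by taking its cosine.

### 1.3 Organization

Section 2 sets up the model. Section 3 describes the simulators, and Section 4 analyses them. Section 5 lists what remains open.

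## 2 Preliminaries

### 2.1 Federated Learning at the Edge

Device $i\in[m]$ holds data $D_i$, which may include its index and a private random seed. Write $D=(D_1,\dots,D_m)$. All maps are assumed measurable.

**Definition 1** (Gaussian aggregation algorithm)**.** An algorithm $\Pi$ has a bounded number of rounds. In round $t$, the previous outputs and a public seed determine a dimension $d_t$, a number $s_t\ge0$, and a map $f_t$ from local data to vectors in $\mathbb R^{d_t}$ of norm at most $s_t$. The output of the round is
$$Y_t=u_t+Z_t,\qquad u_t=\frac1m\sum_{i=1}^m f_t(D_i),\qquad Z_t\sim\mathcal N(0,\mathbf I).$$
The algorithm has *budget* $B$ if $\sum_t s_t^2\le B$ for every sequence of outputs. Its *transcript* consists of the seed and the outputs. The *signal energy* of a run is $Q=\sum_t\|u_t\|^2\le B$.

The map $f_t$ can be a clipped gradient, the result of many local steps, or a local Hessian. After normalizing the noise, PROBE has this form.

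### 2.2 Over-the-Air Computing and Communication Model

**Definition 2** (Single-waveform scheme)**.** In channel use $k$, device $i$ sends a real number $x_{i,k}$, determined by $D_i$, public randomness and previous readings. After channel inversion and scaling, the server obtains and broadcasts the *reading*
$$y_k=\frac1m\sum_{i=1}^m x_{i,k}+z_k,\qquad z_k\sim\mathcal N(0,1).$$
The scheme has *energy* $E$ if $\sum_k x_{i,k}^2\le E$ for every device and every history.

We also use a digital model. In a *poll*, the server chooses a function $g$ with values in $[-\frac14,\frac14]$. A uniformly random device $i$, drawn with replacement, returns a bit that equals one with probability $\frac12+g(D_i)$. The server sees only this bit. Each poll is $(\ln3)$-locally private.

A scheme *$\gamma$-simulates* $\Pi$ if, for every $D$, its output is within total variation $\gamma$ of the transcript of $\Pi$ on $D$. It then inherits every probabilistic guarantee of $\Pi$, with additional failure probability $\gamma$.

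### 2.3 Differential Privacy and Threat Model

Neighboring datasets differ in the data of one device. A mechanism is $\rho$-zCDP if its Rényi divergence of order $\alpha$ on neighbors is at most $\alpha\rho$ for all $\alpha>1$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy [13]. We protect the server's whole view, including all readings and public randomness.

**Lemma 1.** An algorithm with budget $B$ is $(2B/m^2)$-zCDP. A scheme with energy $E$ is $(2E/m^2)$-zCDP.

*Proof of Lemma 1.* Given the past, let $\Delta_k$ be the difference of the conditional means under two datasets, and let $r$ be their likelihood ratio. Under the second dataset, a Gaussian integration in each step gives
$$\mathsf E\Big[r^\alpha\exp\Big(-\frac{\alpha(\alpha-1)}2\sum_k\|\Delta_k\|^2\Big)\Big]\le1.\tag{1}$$
For neighbors, $\sum_k\|\Delta_k\|^2$ is at most $4B/m^2$ in the first case and $4E/m^2$ in the second. □

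Thus the privacy certified for $\Pi$ is $\rho$ with $B=m^2\rho/2$.

In our schemes a device enforces its energy cap itself, by sending zero whenever a symbol would exceed the cap. This is an individual privacy filter [14]. Privacy therefore holds even if the server chooses the public randomness and the broadcasts maliciously.

### 2.4 Other Notation and Tools

Fix $\gamma\in(0,\frac12]$ and put
$$\Lambda=\ln\frac{m(B+3)}{\gamma}.$$
All implied constants are absolute. A quantity is *negligible* if it is at most $e^{-C\Lambda}$, where $C$ can be made as large as needed by enlarging the constants in our algorithms. The standard normal distribution function is $\Phi$. A *$p$-coin* is a bit that equals one with probability $p$.

**Lemma 2** (Nacu and Peres [15])**.** Let $J\subset(0,1)$ be a closed interval. Let $F$ be real analytic near $J$, with values in $(0,1)$. There is a procedure that turns independent $p$-coins, for an unknown $p\in J$, into an exact $F(p)$-coin. The number of coins it uses has exponential tails, uniformly over $J$.

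## 3 Proposed Methods

### 3.1 Over-the-Air Likelihood Test

We condition on the public seed of $\Pi$ throughout. Both simulators guess a piece of the transcript from public randomness and then test the guess over the air.

**Step 1. Splitting into atoms.** Fix $h>0$. Replace round $t$ by $n_t=\max\{1,\lceil s_t^2/h\rceil\}$ steps, each with map $f_t/\sqrt{n_t}$ and unit noise. The sum of their outputs, divided by $\sqrt{n_t}$, has the law of $Y_t$.

From now on $t$ indexes steps, and $s_t^2\le h$. After $\Pi$ ends, continue with dummy steps having $f_t=0$ and $s_t^2=h$.

Group consecutive steps into *atoms*, closing an atom as soon as its sum of $s_t^2$ reaches $h$. This sum is then below $2h$. For any integer $N>B/h$, the first $N$ atoms contain all of $\Pi$.

**Step 2. Proposal.** Starting from the history accepted so far, run $\Pi$ with its outputs replaced by public standard Gaussian vectors $Y_t$. This requires no data. Call the resulting law $P_0$, and call the law of the true continuation $P_1$.

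**Step 3. Local scores.** For a stretch of the proposal, draw fresh public standard Gaussian vectors $G_t$. Device $i$ computes
$$a_i=\sum_t\langle f_t(D_i),Y_t\rangle,\qquad b_i=\sum_t\langle f_t(D_i),G_t\rangle.$$
Let $a$ and $b$ be their averages over the devices. Put $q=\sum_t\|u_t\|^2$ and $q_i=\sum_t\|f_t(D_i)\|^2$, where all sums run over the stretch.

**Lemma 3** (Likelihood from two sums)**.** Fix $D$. Let the stretch end at a bounded, possibly randomized, stopping time, whose rule may depend on $D$. On stopped paths,
$$L:=\frac{dP_1}{dP_0}=e^{a-q/2}=\mathsf E_G\big[e^{a}\cos b\big].\tag{2}$$
Under $P_0$, for all real $\lambda$ and all $x,v>0$,
$$\mathsf E\,e^{\lambda a-\lambda^2q/2}=1,\qquad \mathsf P(|a|>x,\ q\le v)\le2e^{-x^2/(2v)}.\tag{3}$$
The statements in (3) also hold for $(b,q)$, $(a_i,q_i)$ and $(b_i,q_i)$.

*Proof of Lemma 3.* Step $t$ contributes the likelihood ratio $\exp(\langle u_t,Y_t\rangle-\|u_t\|^2/2)$. The stopping rule is the same under both laws, so it cancels. Given the stopped path, $b\sim\mathcal N(0,q)$, and hence $\mathsf E_G\cos b=e^{-q/2}$. This proves (2).

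The identity in (3) is optional stopping for the exponential martingale. The tail bound follows from Markov's inequality with $\lambda=\pm x/v$. □

The term $q$ contains all pairwise interactions, whereas $a$ and $b$ are plain averages.

**Step 4. Acceptance.** Proposals are repeated until one is accepted. We call each attempt a *trial*.

**Lemma 4** (Approximate rejection)**.** Suppose a trial accepts a stopped path with probability $A$, and $\mathsf E_{P_0}|cA-L|\le\xi\le\frac12$ for some $c>0$. Then the trial succeeds with probability at least $1/(2c)$. The accepted path is within total variation $\xi$ of $P_1$.

*Proof of Lemma 4.* The number $\zeta=\mathsf E_{P_0}[cA]$ satisfies $|\zeta-1|\le\xi$. The accepted path has density $cA/\zeta$, and $\mathsf E_{P_0}|cA/\zeta-L|\le|1-\zeta|+\xi\le2\xi$. □

### 3.2 Simulation with Fixed Blocks

Take $h=1/(C_1\Lambda)$ for a large constant $C_1$, and $N=\lfloor B/h\rfloor+1$.

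**Algorithm 1: REPLAY.** For each of the $N$ atoms, repeat the following until acceptance.

1. Propose the next atom.
2. Each device clips $a_i$ and $b_i$ to $[-\frac14,\frac14]$. Let $\bar a$ and $\bar b$ be the averages of the clipped values.
3. Transmit the clipped $a_i$ repeatedly. The signs of the readings are independent $\Phi(\bar a)$-coins. Use Lemma 2 to produce an $(e^{\bar a}/2)$-coin.
4. In the same way, use the clipped $b_i$ to produce a $(\cos(\bar b)/2)$-coin.
5. Accept if both coins equal one.

### 3.3 Simulation with Adaptive Blocks

When the signal is weak, many atoms can be accepted at once. The block length must be found with few readings. It must also be a stopping time, since otherwise the transcript would be biased.

Take $\eta^2=1/(C_1\Lambda^2)$, $h=\eta^2/2$ and $R=\lceil C_2\Lambda\rceil$, for large constants $C_1,C_2$. Let $N=2^\ell\ge1$ be the least power of two exceeding $B/h$. Then $\ell=O(\Lambda)$ and $N=O((B+1)\Lambda^2)$.

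Suppose $k<N$ atoms have been accepted. Let $H$ be the least power of two that is at least $N-k$, and number the next atoms $1,\dots,H$. Divide them into the *roots*
$$\{1\},\ \{2\},\ \{3,4\},\ \{5,\dots,8\},\ \dots$$
Let $\mathcal J$ consist of the roots and all intervals obtained from them by repeated halving.

To *probe* $J\in\mathcal J$, take $R$ readings with inputs $b_i/\eta$ computed on $J$, using fresh vectors $G_t$ each time. Let $M_J$ be the mean square of these readings. Given the proposal,
$$M_J\sim\big(1+q_J/\eta^2\big)\,\chi^2_R/R,\tag{4}$$
where $q_J$ is the signal energy on $J$. The interval is *quiet* if $M_J\le2$, and it *fires* if $M_J>4$.

To *visit* $J$, probe it and return if it is quiet. Otherwise, visit its left half and then its right half, if it has more than one atom. Finally, if $J$ fires, halt the whole search at the right endpoint of $J$.

**Algorithm 2: A-REPLAY.** Until at least $N$ atoms have been accepted, repeat the following trial.

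1. Propose the next $H$ atoms.
2. Visit the roots from left to right. Let $\tau$ be the halting position, or $H$ if the search does not halt.
3. On the stretch $[1,\tau]$, take a reading $y$ with inputs $a_i/\eta$ and a reading $y'$ with inputs $b_i/\eta$.
4. Put $W=e^{\eta y}\cos(\eta y')$. Accept the stretch with probability $W/2$, clipped to $[0,1]$.

An accepted stretch is called a *block*. Both algorithms are run with the caps on energy and channel uses stated below. If the cap on channel uses is reached, they output a default transcript.

## 4 Main Results

### 4.1 Bandwidth from the Privacy Budget

**Theorem 1** (Dimension-free and round-free simulation)**.** Let $\Pi$ be a Gaussian aggregation algorithm with budget $B=m^2\rho/2$.

(a) REPLAY $\gamma$-simulates $\Pi$ with $O((B+1)\Lambda)$ channel uses, inputs in $[-\frac14,\frac14]$, and energy $O(B+\Lambda)$. In particular, it is $O(\rho+\Lambda/m^2)$-zCDP.

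(b) $\Pi$ can be $\gamma$-simulated with $O((B+1)\Lambda)$ adaptive polls.

(c) Conversely, every procedure making $n$ adaptive polls can be $\gamma$-simulated by a Gaussian aggregation algorithm with budget $O(n+\ln(1/\gamma))$.

*Proof of Theorem 1.* We analyse REPLAY without caps and show that the caps are rarely reached.

*Fidelity.* In an atom, $q$ and all $q_i$ are at most $2h$. By (3), the event $\mathcal B$ that some score is clipped has probability at most $4me^{-1/(64h)}$. Also $\mathsf E e^{2a}\le e^{4h}$.

The acceptance probability satisfies $4A=\mathsf E_G[e^{\bar a}\cos\bar b]$. By (2) and Cauchy–Schwarz,
$$\mathsf E|4A-L|\le\mathsf E\big[(e^{1/4}+e^a)\mathbf 1_{\mathcal B}\big]\le6\sqrt m\,e^{-1/(128h)}=:\xi.$$
For large $C_1$ we have $N\xi\le\gamma/4$. Apply Lemma 4 to each atom in turn. This couples the output with a true run, with failure probability at most $\gamma/4$.

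*Channel uses.* Each trial succeeds with conditional probability at least $1/8$. Hence $n_1=O(N+\Lambda)$ trials suffice, except with probability $\gamma/8$.

Let $K$ be the number of readings in a trial. By Lemma 2, there are absolute constants $\lambda,C>0$ such that $\mathsf E e^{\lambda K}\le C$, conditionally on the past and on the public vectors of the trial. By Markov's inequality, the first $n_1$ trials use $O(n_1+\Lambda)=O((B+1)\Lambda)$ readings, except with probability $\gamma/8$.

*Energy.* Let $w\le1$ be the larger of the squares of the two clipped scores of device $i$. The device spends at most $Kw$ in the trial, and
$$\mathsf E w\le\mathsf E a_i^2+\mathsf E b_i^2\le4h.$$
Convexity gives $e^{\lambda Kw}\le1+we^{\lambda K}$. Conditionally on the past, we therefore have $\mathsf E e^{\lambda Kw}\le1+4Ch$.

Over $n_1$ trials the device thus spends $O(n_1h+\Lambda)=O(B+\Lambda)$, except with probability $\gamma/(4m)$. A union bound over the devices and Lemma 1 complete (a).

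*Polls.* A poll whose function is the clipped score returns a $(\frac12+\bar a)$-coin or a $(\frac12+\bar b)$-coin. Lemma 2 converts these into the two coins that REPLAY needs. The fidelity and counting arguments are unchanged, which proves (b).

For (c), let $\bar g$ be the average of $g(D_i)$. A scalar round with map $g$ costs budget $1/16$, and the sign of its output is a $\Phi(\bar g)$-coin. Lemma 2 turns such coins into an exact $(\frac12+\bar g)$-coin. Simulating $n$ polls takes $O(n+\ln(1/\gamma))$ rounds except with probability $\gamma$, and we stop at that number. □

**Remark 1** (The extent of privacy amplification)**.** Parts (b) and (c) hold for every task on the given dataset. Up to a logarithm, Gaussian aggregation among $m$ devices has exactly the power of $m^2\rho$ locally private one-bit samples from that dataset. The amplification of [2] therefore extends to every polling procedure, and no choice of dimension, rounds or local computation improves it by more than a logarithm.

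**Remark 2** (CSI attacks)**.** Suppose the devices jointly generate half of the noise variance of each reading, while the receiver supplies the other half. Lemma 1 can then be applied to the devices' noise alone, which doubles the privacy parameter. A pilot attack that scales all channel estimates by a common factor, as in [1], [16], only post-processes this noisy sum. Privacy is therefore unaffected by it. The artificial noise requires additional transmit energy.

### 4.2 Bandwidth from the Signal Energy

**Theorem 2** (Adaptive simulation)**.** Let $\Pi$ have budget $B$. With energy and channel uses both capped at $O((B+1)\Lambda^6)$, A-REPLAY has the following property.

For every $D$, it can be coupled with a run of $\Pi$ on $D$ so that, with probability at least $1-\gamma$, it outputs the transcript of that run and makes
$$O\big((1+Q)\Lambda^6\big)$$
channel uses. Here $Q$ is the signal energy of that run. The constants can be chosen so that the expected number of channel uses is $O((1+\mathsf EQ)\Lambda^6)$.

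*Proof of Theorem 2.* Again we first ignore the caps. Every union bound below ranges over $e^{O(\Lambda)}$ events.

*The search finds a stopping time.* Imagine that all the probes $M_J$, $J\in\mathcal J$, are drawn. Let $\tau^*$ be the smallest right endpoint of a firing interval, or $H$ if none fires. The probe of $J$ depends only on the path up to the end of $J$ and on independent randomness. Hence $\tau^*$ is a randomized stopping time.

Let $\mathcal G$ be the event that
$$\tfrac34\big(1+q_J/\eta^2\big)\le M_J\le\tfrac54\big(1+q_J/\eta^2\big)\quad\text{for all }J\in\mathcal J.$$
By (4) and the chi-square tail bound, $\mathcal G$ fails with negligible probability given any path. This holds under both $P_0$ and $P_1$. On $\mathcal G$:

- A quiet interval has $1+q_J/\eta^2\le8/3$. All its subintervals then have probes at most $10/3$, so none fires.
- An interval that is not quiet has $q_J>0.6\eta^2$.
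- An interval that fires has $q_J>2\eta^2$.
- An interval that does not fire has $q_J<5\eta^2$.

The search makes its halting decisions in order of right endpoints. By the first fact it skips no firing interval, so $\tau=\tau^*$ on $\mathcal G$. We may therefore analyse the algorithm with $\tau^*$ in place of $\tau$.

The stretch $[1,\tau-1]$ is a disjoint union of at most $2\ell$ members of $\mathcal J$, none of which fires. One atom has signal energy below $\eta^2$. On $\mathcal G$, the signal energy of $[1,\tau]$ thus satisfies
$$q\le v:=10(\ell+1)\eta^2.\tag{5}$$
By enlarging $C_1$, we can make $(v+\eta^2)\Lambda$ as small as we wish.

*Fidelity.* We have $\eta y=a+\eta z$ and $\eta y'=b+\eta z'$, with $z,z'$ independent standard normals. The effects of the two channel noises cancel:
$$\mathsf E[W\mid\text{stopped path}]=e^{a+\eta^2/2}\,e^{-(q+\eta^2)/2}=L.$$
Let $\mathcal B$ be the event that $|\eta y|>\frac12$ or $|\eta y'|>\frac12$. Outside $\mathcal B$ we have $\frac14\le W/2\le1$, so no clipping occurs.

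The exponential martingale in (3), with the channel noise included, gives
$$\mathsf P(\mathcal B,\ q\le v)\le4\exp\Big(-\frac1{8(v+\eta^2)}\Big),\qquad \mathsf E\big[W^2\mathbf 1_{q\le v}\big]\le e^{2v+2\eta^2}\le2.$$
Separating the paths according to whether $q\le v$, we obtain
$$\mathsf E_{P_0}|2A-L|\le\sqrt{2\,\mathsf P(\mathcal B,\ q\le v)}+2P_0(q>v)+P_1(q>v).$$
All three terms are negligible, the last two by (5).

By Lemma 4, each block is negligibly far from the true continuation stopped at $\tau^*$. Concatenating true continuations at stopping times gives a true run. There are at most $N$ blocks, so the required coupling fails with negligible probability.

*Channel uses.* Call a trial *regular* if $\mathcal G$ holds and $\mathcal B$ does not. A trial is irregular with negligible probability. A regular trial is accepted with probability at least $1/4$. Except with negligible probability, each block therefore takes $O(\Lambda)$ trials, and all trials are regular.

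Consider the visited intervals of one fixed length in a regular trial. They are disjoint, and all but at most one lie in $[1,\tau]$. By (5), at most $1+v/(0.6\eta^2)=O(\ell+1)$ of them are not quiet. Every visited interval is a root or a half of an interval that is not quiet. Hence the trial visits $O((\ell+1)^2)$ intervals and takes $O(\Lambda^3)$ readings.

In the coupled true run, every block except the last ends with a firing interval. Except with negligible probability, each such block has signal energy above $2\eta^2$. There are therefore at most
$$1+Q/(2\eta^2)=O\big((1+Q)\Lambda^2\big)$$
blocks. Multiplying the three bounds gives $O((1+Q)\Lambda^6)$ readings. Since $Q\le B$, this fits under the cap.

*Energy.* An interval of $n$ atoms has $q_i\le n\eta^2$. Apply (3) and take a union bound over devices, readings and possible values of $\tau$. Except with negligible probability, every input computed on $n$ atoms has square $O(n\Lambda)$.

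All visited intervals lie in $[1,2\tau]$, because the root containing $\tau$ does. Their total length is at most $2\tau(\ell+1)$. A device therefore spends $O(\Lambda^3\tau)$ in a trial.

The accepted lengths sum to at most $2N$. To bound the rejected lengths, put $X=\tau/N\in[0,1]$ for a regular trial and $X=0$ otherwise. Let $S$ indicate acceptance. Conditionally on everything before the acceptance coin,
$$\mathsf E e^{-XS}\le1-\tfrac14(1-e^{-X})\le e^{-X/7}.$$
Hence $\exp\big(\sum X/7-\sum XS\big)$, with sums over trials, is a supermartingale. Since $\sum XS\le2$, we get $\sum X=O(\Lambda)$ except with negligible probability.

The total energy is thus $O(\Lambda^3\cdot N\Lambda)=O((B+1)\Lambda^6)$, which also fits under the cap.

Finally, choose the constants so that the total failure probability is at most $\gamma/(B+1)$. The failure event then contributes $O(\Lambda^6)$ to the expected number of channel uses. □

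### 4.3 Optimality for Every Algorithm

Let $\pi$ be any prior on $D$, not necessarily a product measure. The *information cost* $I_\pi(\Pi)$ is the mutual information, in nats, between $D\sim\pi$ and the transcript.

**Theorem 3** (Information cost suffices)**.** For every $\Pi$ with budget $B=m^2\rho/2$ and every prior $\pi$, there is a single-waveform scheme with energy $O((B+1)\Lambda^6)$ that $\gamma$-simulates $\Pi$. For $D\sim\pi$, its expected number of channel uses is
$$O\big((1+I_\pi(\Pi))\Lambda^6\big).$$
The scheme is $O((\rho+m^{-2})\Lambda^6)$-zCDP. Its privacy and fidelity hold for every dataset, whether or not the prior is correct.

*Proof of Theorem 3.* Let $u$ be a random vector with $\|u\|\le1$ and mean $\nu$. Let $Z$ be independent standard Gaussian noise. We claim that
$$I(u;u+Z)\ge\tfrac14\,\mathsf E\|u-\nu\|^2.\tag{6}$$
By Hoeffding's lemma, $\ln\mathsf E e^{\langle\theta,u+Z-\nu\rangle}\le\|\theta\|^2$ for every vector $\theta$. The Donsker–Varadhan inequality then bounds the divergence of $\mathcal N(u_0,\mathbf I)$ from the law of $u+Z$ below by
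$$\langle\theta,u_0-\nu\rangle-\|\theta\|^2.$$
Take $\theta=(u_0-\nu)/2$ and average over $u_0$. This proves (6).

Split $\Pi$ into steps with $s_t\le1$, as in Step 1. This does not change the information cost, since the sum of the split outputs is sufficient for their common mean.

Let $\nu_t$ be the posterior mean of $u_t$ given the earlier outputs. It is public, and $\|\nu_t\|\le s_t$. Replace $f_t$ by $f_t-\nu_t$, and add $\nu_t$ back to the output. This gives an equivalent algorithm with budget $4B$.

By (6) and the chain rule, its signal energy satisfies
$$\mathsf EQ=\sum_t\mathsf E\|u_t-\nu_t\|^2\le4I_\pi(\Pi).$$
Apply Theorem 2 and Lemma 1. □

**Theorem 4** (Information cost is necessary)**.** Let $\gamma\le1/(4B+1)$. Suppose a scheme over the channel of Definition 2 $\gamma$-simulates $\Pi$, with $x_{i,k}^2\le P$ for all inputs. The scheme need not be private, and the devices may share secret randomness independent of the data. For every prior $\pi$, its number $n$ of channel uses satisfies
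$$\mathsf E n\ge\frac{2\,(I_\pi(\Pi)-3)}{\ln(1+P)}.$$

*Proof of Theorem 4.* Let $I'$ be the mutual information between $D$ and the simulated transcript. Given the server's past, a reading carries at most $\frac12\ln(1+P)$ nats. Hence
$$I'\le\tfrac12\ln(1+P)\,\mathsf En.$$
It remains to show that $I'\ge I_\pi(\Pi)-3$.

Let $p_D$ be the density of the true transcript, and put $r(D,Y)=p_D(Y)/\mathsf E_{D'\sim\pi}\,p_{D'}(Y)$. Any two datasets have $\sum_t\|\Delta_t\|^2\le4B$. Convexity of $1/x$ and (1) with $\alpha=2$ therefore give $\mathsf E r\le e^{4B}$ under the true joint law. It follows that
$$\mathsf E(\ln r-4B)_+\le e^{-4B}\,\mathsf E r\le1.$$

Define
$$F=\min\Big\{\ln\frac{1+r}2,\ 4B\Big\}\in[-\ln2,\,4B].$$
Under the true joint law, $\mathsf EF\ge I_\pi(\Pi)-\ln2-1$. Passing to the simulated joint law changes $\mathsf EF$ by at most $\gamma(4B+1)\le1$.

For every transcript $Y$, we have $\mathsf E_{D\sim\pi}e^{F(D,Y)}\le1$. Apply the Donsker–Varadhan inequality to the posterior of $D$ given the simulated transcript. It shows that $I'$ is at least the simulated expectation of $F$, which is at least $I_\pi(\Pi)-3$. □

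**Remark 3** (Tightness)**.** The scheme of Theorem 3 has $\ln(1+P)=O(\Lambda)$. For $\gamma\le1/(4B+1)$, Theorems 3 and 4 thus determine the optimal value of $1+\mathsf En$, among schemes with that energy, within a factor $O(\Lambda^7)$.

For the worst case, give all devices the same uniform vector in $\{\pm\sqrt{B/d}\}^d$, with $d\ge B$. Let $\Pi$ release its noisy average. Applying (6) to each coordinate gives $I_\pi(\Pi)\ge B/4$. So for these $\gamma$, Theorem 1(a) is optimal up to the factor $\Lambda$ among schemes with bounded inputs.

### 4.4 Utility Analysis

The simulators need no new convergence analysis. As an illustration, consider private gradient descent on a possibly non-convex objective $\mathcal L=\frac1m\sum_i\mathcal L_i$ on $\mathbb R^d$.

**Corollary 1.** Suppose that every local gradient has norm at most $G$, and that $\mathcal L(w_0)-\inf\mathcal L\le\Delta$ with $\Delta>0$. Suppose also that $\nabla^2\mathcal L\preceq\Sigma$ everywhere, for a fixed nonzero matrix $0\preceq\Sigma\preceq\beta\mathbf I$. Put
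$$r=\frac{\operatorname{tr}\Sigma}\beta,\qquad T=\Big\lceil\frac{\sqrt{2\beta\Delta B/r}}{G}\Big\rceil.$$
Then $T$ rounds of noisy gradient descent with budget $B>0$ give
$$\frac1T\sum_{t<T}\mathsf E\|\nabla\mathcal L(w_t)\|^2\le\frac{2G^2Tr}{B}.$$
A-REPLAY $\gamma$-simulates this run with $O((1+Tr)\Lambda^6)$ expected channel uses, in place of $Td$.

*Proof of Corollary 1.* Let $s^2=B/T$. Round $t$ has output $Y_t=s\nabla\mathcal L(w_t)/G+Z_t$, and the update is $w_{t+1}=w_t-GY_t/(\beta s)$. The Hessian bound gives
$$\mathsf E\mathcal L(w_{t+1})\le\mathsf E\mathcal L(w_t)-\frac{\mathsf E\|\nabla\mathcal L(w_t)\|^2}{2\beta}+\frac{G^2r}{2\beta s^2}.$$
Summing over $t$ yields
$$\mathsf EQ=\frac{s^2}{G^2}\sum_{t<T}\mathsf E\|\nabla\mathcal L(w_t)\|^2\le\frac{2\beta\Delta B}{G^2T}+Tr\le2Tr.$$
The first claim is a rearrangement of this bound. The second follows from Theorem 2. □

A dependence on the effective rank $r$ was previously obtained for a purpose-built algorithm [6]. Here it holds for ordinary noisy gradient descent, whose iterates keep their joint law up to total variation $\gamma$.

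## 5 Conclusions

For Gaussian aggregation algorithms, the privacy budget limits the bandwidth that is needed, and the information cost determines it up to polylogarithmic factors.

The results have several limits. The simulators use feedback after each reading, and devices must evaluate rejected proposals. The posterior means in Theorem 3 may be hard to compute. We make no claim of practical efficiency.

The privacy guarantee is relative to composition with public per-round norm bounds. We do not show that amplification by secret subsampling, or savings from device-specific budgets, are retained. It also remains open whether the information cost can be attained with only a constant loss in privacy.
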